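# A Short Proof of the Weighted Yang–Alajaji–Takahara Bounds on the Union Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Alajaji and Takahara obtained two lower bounds on $P(\bigcup_{i=1}^N A_i)$ in terms of $\{P(A_i)\}$ and $\{\sum_k c_kP(A_i\cap A_k)\}$ by solving linear programs. The first holds for real weights $c_k$ whose non-empty subset sums are all non-zero, and the second for positive weights. We derive the first from the signs of two factors in one algebraic identity. We derive the second from the first by removing mass from the intersection of all the events. Neither proof uses optimization or calculus. Our form of the second bound is defined for all positive weights, and equals the original whenever the original is defined. For $N\ge2$, the same identity proves those authors' conjectures that equal weights are optimal, among positive weights, in their two upper bounds.

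## 1. Introduction

Several classical inequalities bound the probability of a union $\bigcup_{i=1}^N A_i$ from below using only single and pairwise event probabilities. The Dawson–Sankoff (DS) bound [1] and the de Caen (DC) bound [2] are both improved by the Kuai–Alajaji–Takahara (KAT) bound [6], which depends on $\{P(A_i)\}$ and $\{\sum_kP(A_i\cap A_k)\}$. Yang, Alajaji and Takahara sharpened the KAT bound in [8]. In [9] they introduced a weight vector $\mathbf c=(c_1,\dots,c_N)^T$. Their main result [9, Theorem 3.1] is a bound $\ell_{\text{NEW-I}}(\mathbf c)$ that allows weights of both signs. A refinement $\ell_{\text{NEW-II}}(\mathbf c)$ for positive weights is given in [9, Theorem 3.3].

The proofs in [9] are the only ones we know for general weights. The first sets up a linear programming (LP) problem for each event and reduces it to two atoms, following [8]. It then locates the best two atoms in four scenarios, using partial derivatives that are singular at zero. The second studies a parametric LP problem. It examines the feasible range of the parameter, the continuity of the optimal value at its breakpoints, and the derivative between breakpoints.

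Other arguments are known for equal weights. According to the survey [10], Kuai [5] proved the KAT bound through the dual LP problem. The work closest to ours is that of Frolov [3], who obtains the KAT bound from the sign of a quadratic with consecutive integer roots.

In this paper we prove both theorems of [9] in a few lines each, without assuming any earlier result. For positive weights, our proof of the first theorem is the known quadratic argument. There are two further observations. First, after a suitable factorization, the three mixed-sign scenarios all reduce to the fact that a product of two non-negative numbers is non-negative. Second, the refined bound is the first bound applied to a smaller measure, so the parametric problem is unnecessary.

Section 2 contains the factorization and relates it to earlier work. Section 3 proves the two lower bounds and then treats the upper bounds of [9]. Section 4 gives an example in which the printed formula for $\ell_{\text{NEW-II}}$ is undefined but ours applies.

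## 2. A Lower Bound on the Reciprocal via Factorization

Let $A_1,\dots,A_N$ be events in any probability space, and put $I=\{1,\dots,N\}$. Throughout, $B$ ranges over the non-empty subsets of $I$. Let $p_B$ be the probability that the events indexed by $B$ occur and the others do not, and write $c(B)=\sum_{k\in B}c_k$. The given information is
$$\alpha_i:=P(A_i),\qquad \gamma_i:=\sum_kc_kP(A_i\cap A_k).$$
Since $P(A_i\cap A_k)=\sum_{B\ni i,k}p_B$, we have
$$P\Big(\bigcup_iA_i\Big)=\sum_Bp_B,\qquad \alpha_i=\sum_{B\ni i}p_B,\qquad \gamma_i=\sum_{B\ni i}c(B)\,p_B. \tag{1}$$

**Lemma 2.1.** *Let $T$ be a finite set of non-zero reals with $\max T>0$, and let $u,v\in T$. Suppose that either*

*(a) all elements of $T$ are positive, $u\le v$, and no element lies strictly between $u$ and $v$; or*

*(b) $u$ is the largest negative element of $T$, and $v$ is $\max T$ or $\min T$.*

*Then*
$$\frac1t\ \ge\ \frac1u+\frac1v-\frac t{uv}\qquad\text{for all }t\in T, \tag{2}$$
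*with equality at $t=u$ and $t=v$.*

*Proof.* We have
$$\frac1t-\Big(\frac1u+\frac1v-\frac t{uv}\Big)=\Big(\frac1t-\frac1u\Big)\Big(1-\frac tv\Big). \tag{3}$$
In (a), both factors are non-negative if $t\le u$, and both are non-positive if $t\ge v$. In (b), the first factor is non-negative because $u<0<t$ or $t\le u<0$. The second is non-negative because $t\le v$ with $v>0$, or $t\ge v$ with $v<0$. ∎

### 2.1. Relation to Frolov's method and the Kantorovich inequality

Multiplied by $t$, the right side of (3) becomes $(1-t/u)(1-t/v)$. For consecutive integers $u,v$, this is the quadratic of [3, Section 2], which also underlies the usual elementary proof of the DS bound. Part (a) is that argument with real nodes. The same product, with $u,v$ the ends of a positive interval, appears in Rennie's proof of the Kantorovich inequality [7].

In LP language, (2) exhibits a dual feasible solution. Frolov [4, Theorem 1] states a general criterion of this kind, in which dual feasibility is a hypothesis to be checked. For weights of mixed sign, part (b) is the whole check.

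## 3. Bounds using $\{P(A_i)\}$ and $\{\sum_kc_kP(A_i\cap A_k)\}$

### 3.1. The lower bound for real weights

Assume that
$$c(B)\ne0\qquad\text{for every non-empty }B\subseteq I. \tag{4}$$
For each $i$ with $\alpha_i>0$, put
$$T_i=\Big\{\frac{c(B)}{c_i}:B\ni i\Big\},\qquad b_i=\frac{\gamma_i}{c_i\alpha_i}.$$
The set $T_i$ contains $1$ but not $0$. By (1), $b_i$ is a weighted mean of its elements, so $\min T_i\le b_i\le\max T_i$. Let $n_i$ be the largest negative element of $T_i$ when there is one, as there must be if $b_i<0$.

**Theorem 3.1** ([9, Theorem 3.1]). *If $\mathbf c\in\mathbb R^N$ satisfies (4), then*
$$P\Big(\bigcup_iA_i\Big)\ge\sum_{i=1}^N\ell_i(\mathbf c)=:\ell_{\text{NEW-I}}(\mathbf c),\qquad \ell_i(\mathbf c)=\alpha_i\Big(\frac1{u_i}+\frac1{v_i}-\frac{b_i}{u_iv_i}\Big). \tag{5}$$
*Here $\ell_i(\mathbf c)=0$ if $\alpha_i=0$. Otherwise $u_i$ and $v_i$ are chosen as follows.*

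| Case | Condition | $u_i$ | $v_i$ |
|---|---|---|---|
| 1 | $b_i\ge0,\ \min T_i<0$ | $n_i$ | $\max T_i$ |
| 2 | $b_i\ge0,\ \min T_i>0$ | $\max\{t\in T_i:t\le b_i\}$ | $\min\{t\in T_i:t\ge b_i\}$ |
| 3 | $b_i<n_i<0$ | $n_i$ | $\min T_i$ |
| 4 | $n_i\le b_i<0$ | $\max\{t\in T_i:t\le b_i\}$ | $\max T_i$ |

In the notation of [9], $u_i=c(B_1^{(i)})/c_i$ and $v_i=c(B_2^{(i)})/c_i$. We have exchanged the two in Case 4, which does not affect (5).

*Proof.* Suppose $\alpha_i>0$. Case 2 satisfies hypothesis (a) of Lemma 2.1. In the other three cases $u_i=n_i$, so (b) holds. Apply (2) with $t=c(B)/c_i$, multiply by $p_B$, and sum using (1):
$$\sum_{B\ni i}\frac{c_i}{c(B)}\,p_B\ \ge\ \sum_{B\ni i}\Big(\frac1{u_i}+\frac1{v_i}-\frac{c(B)}{c_iu_iv_i}\Big)p_B=\ell_i(\mathbf c). \tag{6}$$
If $\alpha_i=0$, both ends of (6) are zero. Now sum over $i$. Since $\sum_{i\in B}c_i/c(B)=1$, the left sides add up to $\sum_Bp_B$. ∎

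The last step, which shares $p_B$ among the events in proportion to their weights, is the idea of [9, Lemma 2.1]. For equal weights it goes back to [2, 6]. The proof works for any non-negative masses $p_B$, with $\alpha_i$ and $\gamma_i$ defined by (1) and with $\sum_Bp_B$ in place of the union probability.

**Remark 1** ($\ell_i(\mathbf c)$ vs. the LP optimum). In [9], $\ell_i(\mathbf c)$ arises as the minimum of the left side of (6) over all non-negative masses $(p_B)_{B\ni i}$ with the given $\alpha_i$ and $\gamma_i$. Our proof gives this too. In every row of the table, $b_i$ lies between $u_i$ and $v_i$, say $b_i=\lambda u_i+(1-\lambda)v_i$ with $0\le\lambda\le1$. Place masses $\lambda\alpha_i$ and $(1-\lambda)\alpha_i$ on sets realizing $u_i$ and $v_i$. They have the required $\alpha_i$ and $\gamma_i$, and they give equality in (6).

### 3.2. The lower bound for positive weights

Now let every $c_k$ be positive, so that only Case 2 occurs. Put $C=c(I)$ and $m=\min_kc_k$. For $0\le x\le p_I$, replacing $p_I$ by $p_I-x$ leaves all masses non-negative, and changes $(\alpha_i,\gamma_i)$ to $(\alpha_i-x,\ \gamma_i-Cx)$. Let $\ell_i(\mathbf c,x)$ be the quantity in (5) computed from these changed data, and set
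$$L(x)=x+\sum_{i=1}^N\ell_i(\mathbf c,x).$$

**Theorem 3.2** ([9, Theorem 3.3]; see Remark 2). *Let all $c_k>0$, and define*
$$\delta=\max_i\Big[\frac{\gamma_i-(C-m)\alpha_i}{m}\Big]^+ .$$
*Then $\delta\le p_I$, and*
$$P\Big(\bigcup_iA_i\Big)\ge L(\delta)=:\ell_{\text{NEW-II}}(\mathbf c).$$

*Proof.* Theorem 3.1, applied to the reduced masses, gives $\sum_Bp_B-x\ge\sum_i\ell_i(\mathbf c,x)$. That is,
$$P\Big(\bigcup_iA_i\Big)\ge L(x)\qquad\text{for }0\le x\le p_I. \tag{7}$$
Every $B\ne I$ has $c(B)\le C-m$. Hence
$$\gamma_i-(C-m)\alpha_i=\sum_{B\ni i}\big(c(B)-C+m\big)p_B\le m\,p_I. \tag{8}$$
So $0\le\delta\le p_I$, and we may take $x=\delta$. ∎

**Remark 2** (Theorem 3.2 vs. the printed statement). The statement in [9] chooses $u_i$ and $v_i$ using only sets $B\ne I$, which amounts to deleting the largest element of $T_i$. If a remaining element is at least the new mean $b_i$, the deletion changes neither $u_i$ nor $v_i$. If there is no such element, the printed formula is undefined; Section 4 shows that this can happen. Thus Theorem 3.2 gives exactly the printed bound whenever that bound is defined. Allowing $B=I$ also agrees with the last sentence of [9, Appendix D].

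**Remark 3** ($\ell_{\text{NEW-II}}$ vs. $\ell_{\text{NEW-I}}$). Monotonicity in $x$ is the main step of the proof in [9]. We did not need it, but it follows from Remark 1. Let $0\le x\le y\le p_I$. Take masses attaining $\ell_i(\mathbf c,y)$ and add $y-x$ to the mass of $I$. The result has data $(\alpha_i-x,\gamma_i-Cx)$, so (6) gives
$$\ell_i(\mathbf c,x)\le\ell_i(\mathbf c,y)+(y-x)\,c_i/C.$$
Summing over $i$ yields $L(x)\le L(y)$. In particular, $\ell_{\text{NEW-I}}(\mathbf c)=L(0)\le\ell_{\text{NEW-II}}(\mathbf c)$.

**Remark 4** (a larger choice of $\delta$). Let $N\ge2$ and $m_i=\min_{k\ne i}c_k$. The largest weight of a proper subset containing $i$ is $C-m_i$, so (8) also holds with $m_i$ in place of $m$. Since $m_i\ge m$ and $C\alpha_i\ge\gamma_i$,
$$\delta\ \le\ \delta^*:=\max_i\Big[\alpha_i-\frac{C\alpha_i-\gamma_i}{m_i}\Big]^+\ \le\ p_I .$$
By (7) and Remark 3, $L(\delta^*)$ is a lower bound at least as large as $\ell_{\text{NEW-II}}(\mathbf c)$. The definition of $\delta^*$ also gives $\gamma_i-C\delta^*\le(C-m_i)(\alpha_i-\delta^*)$. So at $x=\delta^*$, proper subsets suffice for every $i$ with $\alpha_i>\delta^*$.

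### 3.3. The upper bounds for positive weights

Let $N\ge2$. For $M>0$, put
$$H(M)=\Big(\frac1m+\frac1M\Big)\sum_ic_i\alpha_i-\frac1{mM}\sum_ic_i\gamma_i .$$
The upper bounds of [9, Corollaries 1 and 2] are
$$\hbar_{\text{NEW-I}}(\mathbf c)=H(C),\qquad \hbar_{\text{NEW-II}}(\mathbf c)=H(C-m)+\min_i\frac{\gamma_i-m\alpha_i}{C-m}.$$
On numerical evidence, each was conjectured there to be best at equal weights. Identity (3) gives both the bounds and the conjectures. Write $\mathbf 1=(1,\dots,1)^T$.

**Corollary 1.** *Let $N\ge2$ and all $c_k>0$. For $\hbar=\hbar_{\text{NEW-I}}$ and for $\hbar=\hbar_{\text{NEW-II}}$,*
$$P\Big(\bigcup_iA_i\Big)\le\hbar(\mathbf 1)\le\hbar(\mathbf c).$$

The proof is in Appendix A.

## 4. Numerical Example

Let $N=3$, $\mathbf c=(1,2,2)^T$ and $p_{\{1,2\}}=p_{\{3\}}=p_{\{1,2,3\}}=1/3$, so that the union has probability $1$. Then every $\alpha_i$ equals $2/3$, and $(\gamma_1,\gamma_2,\gamma_3)=(8/3,\,8/3,\,7/3)$. This gives $\delta=0$ and $\delta^*=1/3$. Also $T_1=\{1,3,5\}$ and $T_2=T_3=\{1,\,3/2,\,2,\,5/2\}$.

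| $x$ | $(b_1,b_2,b_3)$ | $\ell_1(\mathbf c,x)$ | $\ell_2(\mathbf c,x)$ | $\ell_3(\mathbf c,x)$ | $L(x)$ |
|---|---|---|---|---|---|
| $\delta=0$ | $(4,\ 2,\ 7/4)$ | $8/45$ | $1/3$ | $7/18$ | $9/10$ |
| $\delta^*=1/3$ | $(3,\ 3/2,\ 1)$ | $1/9$ | $2/9$ | $1/3$ | $1$ |

At $x=\delta$ we have $b_1=4$, while every proper subset containing $1$ has weight at most $3$. The set $B_2^{(1)}$ required in [9, Theorem 3.3] therefore does not exist. Theorem 3.2 still applies and gives $9/10$. Remark 4 gives the exact value.

## 5. Conclusion

The weighted lower bound of Yang, Alajaji and Takahara follows, for all weights satisfying (4), from the signs of the two factors in (3). Its refinement for positive weights is the same inequality after mass has been removed from $A_1\cap\dots\cap A_N$. The identity also shows that, for $N\ge2$, unequal positive weights cannot improve either of their upper bounds.

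## References

[1] D. A. Dawson and D. Sankoff, An inequality for probabilities, *Proc. Amer. Math. Soc.*, **18** (1967), 504–507.

[2] D. de Caen, A lower bound on the probability of a union, *Discrete Math.*, **169** (1997), 217–220.

[3] A. N. Frolov, On lower and upper bounds for probabilities of unions and the Borel–Cantelli lemma, arXiv:1408.3755, 2014.

[4] A. N. Frolov, On upper and lower bounds for probabilities of combinations of events, arXiv:2008.03588, 2020.

[5] H. Kuai, *Tight Bounds on the Probability of a Union with Applications to Non-uniform Signaling over AWGN Channels*, Master's thesis, Queen's University, 1999.

[6] H. Kuai, F. Alajaji and G. Takahara, A lower bound on the probability of a finite union of events, *Discrete Math.*, **215** (2000), 147–158.

[7] B. C. Rennie, An inequality which includes that of Kantorovich, *Amer. Math. Monthly*, **70** (1963), 982.

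[8] J. Yang, F. Alajaji and G. Takahara, Lower bounds on the probability of a finite union of events, *SIAM J. Discrete Math.*, **30** (2016), 1437–1452.

[9] J. Yang, F. Alajaji and G. Takahara, On bounding the union probability using partial weighted information, arXiv:1506.08331, 2015; journal version in *Statist. Probab. Lett.*, **116** (2016), 38–44. All statements and numbering quoted here refer to the arXiv version.

[10] J. Yang, F. Alajaji and G. Takahara, A short survey on bounding the union probability using partial information, arXiv:1710.07576, 2017.

## Appendix A. Proof of Corollary 1

Both upper bounds are unchanged when $\mathbf c$ is multiplied by a positive constant, so assume $m=1$. For each $B$, write $s=c(B)$ and $r=C-s$. By (1),
$$\sum_ic_i\alpha_i=\sum_Bs\,p_B,\qquad \sum_ic_i\gamma_i=\sum_Bs^2p_B,\qquad \gamma_i-\alpha_i=\sum_{B\ni i}(s-1)p_B .$$
Take $(t,u,v)=(s,1,M)$ in (3), multiply by $s\,p_B$, and sum over $B$. This gives
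$$H(M)-P\Big(\bigcup_iA_i\Big)=\sum_B\frac{(s-1)(M-s)}{M}\,p_B .$$
Setting $M=C$ and then $M=C-1$, we obtain
$$\hbar_{\text{NEW-I}}(\mathbf c)-P\Big(\bigcup_iA_i\Big)=\sum_B\frac{(s-1)r}{s+r}\,p_B,$$
$$\hbar_{\text{NEW-II}}(\mathbf c)-P\Big(\bigcup_iA_i\Big)=\min_i\Bigg[\sum_{B\ni i}\frac{(s-1)r}{s+r-1}\,p_B+\sum_{B\not\ni i}\frac{(s-1)(r-1)}{s+r-1}\,p_B\Bigg].$$
All denominators are positive, since $s+r=C\ge2$.

Each coefficient of $p_B$ has the form $yz/(y+z+a)$, where $y=s-1$ and $(z,a)$ is $(r,1)$, $(r,0)$ or $(r-1,1)$, respectively. In each case $y,z\ge0$; in the last, this is because $i\notin B$ forces $r\ge1$. Such a coefficient is zero if $yz=0$. Otherwise it is the reciprocal of $1/y+1/z+a/(yz)$. It is therefore non-negative and non-decreasing in both $s$ and $r$.

Non-negativity shows that both expressions are upper bounds. Finally, $s\ge|B|$ and $r\ge N-|B|$, with equality for every $B$ when $\mathbf c=\mathbf 1$. So equal weights minimize all the coefficients simultaneously. ∎
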